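# Tsallis Entropies and Weighted Jensen Kernels: A Converse and Its Exceptions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The weighted Jensen-Tsallis kernels compare two measures by subtracting a Jensen $q$-difference from the entropy of their relative masses. They come in an unnormalized and a normalized form, and both formulae make sense for any entropy. We ask which entropies keep them positive definite. Here $q>0$, and an entropy is any continuous symmetric function on a fixed finite simplex that vanishes at the vertices.

For the unnormalized kernel, only multiples of the Tsallis $q$-entropy can qualify, even on an alphabet of two letters: positive definiteness forces the chain rule. The same holds for the normalized kernel if $q\le1$ or $q\ge2$. At $q=1$, this characterizes Shannon's entropy by a positivity condition, with no additivity or recursivity axiom.

For $1<q<2$, the converse for the normalized kernel fails on every finite alphabet. With $n$ letters, one may add to the Tsallis entropy a Bose-Einstein term of order $1/n$. We prove that $1/n$ is the largest possible order of the relative deviation on distributions of bounded support size.

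**Keywords:** positive definite kernels, Tsallis entropy, Jensen $q$-difference, characterization of entropy, fundamental equation of information

## 1. Introduction

Several kernels on probability distributions are built from the Jensen difference of an entropy (Burbea and Rao, 1982; Hein and Bousquet, 2005; Cuturi et al., 2005). Martins et al. (2009) extended this construction to measures of unequal mass. The two masses define a prior on a binary label, and the kernel is the entropy of that prior minus a Jensen $q$-difference. With the Tsallis $q$-entropy, this yields a family of positive definite kernels containing the Boolean, Jensen-Shannon and linear kernels. Those authors defined Jensen $q$-differences for general entropies, but built weighted kernels only from the Tsallis one. They also remarked that no weighted version of the Jensen-Rényi or Jensen-Tsallis divergence kernel was apparent. This suggests the question studied here: *which other entropies can be used in their construction?*

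For equal weights, the supply of entropies is large. A Jensen difference is a squared Hilbertian distance whenever the entropy is negative definite in the semigroup sense (Berg et al., 1984), a condition that Acharyya et al. (2013) relate to cumulants of infinitely divisible laws. Examples include Rényi entropies of order at most one and Tsallis entropies of order at most two (Martins et al., 2009; Briët and Harremoës, 2009). Even the homogeneous negative definite kernels form an infinite-dimensional cone (Fuglede, 2005). More recently, Robertson (2026) determined the $f$-divergences whose mutual information matrices are positive semidefinite. Those matrices are indexed by random variables rather than measures, and the answer is again an infinite-dimensional cone, which excludes Shannon's mutual information.

Uniqueness theorems for entropy belong to a different tradition (Faddeev, 1956; Tverberg, 1958; Daróczy, 1970; Aczél and Daróczy, 1975; Suyari, 2004; Baez et al., 2011; Lazarev, 2026). They postulate an *identity*, such as a chain rule or a composition law. Positive definiteness is only a system of inequalities. We show that, once unequal weights are allowed, these inequalities can replace the identity.

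Our contributions, for continuous symmetric entropies on $n\ge2$ letters that vanish on point masses, are the following:

- Positive definiteness of the unnormalized kernel implies the fundamental equation of information. Hence, for every $q>0$, the entropy is a multiple of the Tsallis $q$-entropy (Propositions 3 and 4).
- The same conclusion follows from the weaker assumption that the normalized kernel is positive definite, provided $q\le1$ or $q\ge2$ (Proposition 6). The method also rules out weighted Jensen-Rényi and Jensen-Tsallis divergence kernels of a rather general form (Corollary 11).
- For every $1<q<2$ and every $n$, there are explicit non-Tsallis entropies whose normalized kernel is positive definite (Proposition 12).
- For $1<q<2$, any entropy with a positive definite normalized kernel agrees with the Tsallis entropy, after scaling, up to $O(1/n)$ on distributions of bounded support size. This order is attained (Proposition 13).

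Section 2 sets up the problem, and Section 3 solves it for the unnormalized kernel. Sections 4 and 5 treat the normalized kernel outside and inside the range $1<q<2$. Section 6 contains closing remarks. Three proofs are deferred to appendices.

## 2. Weighted Jensen Kernels

This section defines the two kernels for a general entropy, recalls the Tsallis case, and states two classical facts needed later.

### 2.1 Definitions

Fix $n\ge2$ and $q>0$. Measures are vectors $\mu\in\mathbb R_+^n$, with mass $|\mu|=\sum_j\mu_j$. The unit point masses are $e_1,\dots,e_n$, and $(a,b)$ abbreviates $ae_1+be_2$.

**Definition 1** *An entropy on $n$ letters is a continuous function $\Psi:\Delta^{n-1}\to\mathbb R$ on the probability simplex that is invariant under permutations and vanishes at each $e_j$. Its binary part is $h(x)=\Psi(x,1-x)$.*

The Tsallis entropy is $S_q(p)=(1-\sum_jp_j^q)/(q-1)$, and $S_1$ is Shannon's entropy.

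**Definition 2** *Let $\mu_i=\omega_ip_i$, with $\omega_i>0$ and $p_i\in\Delta^{n-1}$, and let $t_i=\omega_i/(\omega_1+\omega_2)$. The normalized kernel of $\Psi$ is*
$$k_{q,\Psi}(\mu_1,\mu_2)=h(t_1)-\big[\Psi(t_1p_1+t_2p_2)-t_1^q\Psi(p_1)-t_2^q\Psi(p_2)\big].\tag{1}$$
*The unnormalized kernel is $\tilde k_{q,\Psi}=(\omega_1+\omega_2)^q\,k_{q,\Psi}$.*

The bracket is the Jensen $q$-difference of $\Psi$. For $\Psi=S_q$, this is Definition 26 of Martins et al. (2009). Both kernels are linear in $\Psi$.

Let $F=F_\Psi$ be the homogeneous extension $F(\mu)=|\mu|^q\Psi(\mu/|\mu|)$, with $F(0)=0$. Then
$$\tilde k_{q,\Psi}(\mu,\nu)=F(|\mu|,|\nu|)+F(\mu)+F(\nu)-F(\mu+\nu),\tag{2}$$
which extends by zero to $\mu=0$ or $\nu=0$.

A kernel is positive definite (pd) if all its Gram matrices are positive semidefinite. It then has a feature map into a real Hilbert space. Since
$$(\omega_1+\omega_2)^{-q}=\frac1{\Gamma(q)}\int_0^\infty e^{-u\omega_1}e^{-u\omega_2}u^{q-1}\,du,\tag{3}$$
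the kernel $k_{q,\Psi}$ is pd whenever $\tilde k_{q,\Psi}$ is.

### 2.2 The Tsallis Case

For $\Psi=S_q$, the kernel is a sum over letters:
$$\tilde k_{q,S_q}(\mu,\nu)=\sum_j\kappa_q(\mu_j,\nu_j),\qquad\kappa_q(x,y)=\frac{(x+y)^q-x^q-y^q}{q-1},\tag{4}$$
with $\kappa_1(x,y)=(x+y)\ln(x+y)-x\ln x-y\ln y$. We have $\kappa_2(x,y)=2xy$. For $0<q<2$, comparing mixed derivatives gives
$$\kappa_q(x,y)=\frac q{\Gamma(2-q)}\int_0^\infty(1-e^{-vx})(1-e^{-vy})\,v^{-1-q}\,dv.\tag{5}$$
Thus both kernels of $S_q$ are pd for $q\le2$. For $q>2$ neither is, since $\kappa_q(1,y)$ has order $y$ as $y\to0$, while $\kappa_q(y,y)^{1/2}$ has order $y^{q/2}$. Also, $k_{q,\Psi}(e_1,e_1)=h(1/2)$, so negative multiples of $S_q$ never give pd kernels. In the characterizations below, it therefore suffices to show that $\Psi$ is a multiple of $S_q$.

### 2.3 Two Classical Facts

**(F1)** (Bernstein-Widder theorem; Widder, 1934.) Let $f$ be continuous on an open interval, and suppose that $f((x+y)/2)$ is a pd kernel there. Then $f(x)=\int e^{vx}\rho(dv)$ on that interval, for a unique positive measure $\rho$ on $\mathbb R$.

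**(F2)** (Lukacs, 1970, Theorem 7.1.1.) Let $r(s)=\int e^{i\lambda s}\tau(d\lambda)$ for $s\in\mathbb R$, where $\tau$ is a finite positive measure. If $r$ continues holomorphically from the origin along the segment $i(-\theta_0,\theta_0)$, then $r(i\theta)=\int e^{-\lambda\theta}\tau(d\lambda)$ for $|\theta|<\theta_0$.

## 3. The Unnormalized Kernel

We first derive the chain rule on two letters by an algebraic argument, which needs neither continuity nor homogeneity. The characterization then follows.

### 3.1 Positive Definiteness Implies the Chain Rule

**Proposition 3** *Let $F:\mathbb R_+^2\to\mathbb R$ be symmetric and vanish on both axes. Suppose that the right side of (2) is a pd kernel on $\mathbb R_+^2$, with feature map $\phi$. Then, for all $a,b,c\ge0$,*
$$F(a,b)+F(a+b,c)=F(b,c)+F(a,b+c),\tag{6}$$
$$\phi(a,b)=\phi(a,0)+\phi(0,b).\tag{7}$$

**Proof** Consider the finitely supported signed measures on $\mathbb R_+$, with convolution written as a product. Let $\mathcal A_0$ be the ideal of those with total mass zero. Put
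$$\beta(f,g)=\iint F\,df\,dg,\qquad\phi[f,g]=\iint\phi\,df\,dg.$$
If $f_1,g_1\in\mathcal A_0$, the terms $F(\mu)$ and $F(\nu)$ in (2) integrate to zero, so
$$\langle\phi[f_1,f_2],\phi[g_1,g_2]\rangle=\beta(f_1f_2,g_1g_2)-\beta(f_1g_1,f_2g_2).\tag{8}$$

Let $e,f,g\in\mathcal A_0$. By (8), $\phi[f,f]$ has norm zero. Polarization gives $\phi[f,g]+\phi[g,f]=0$. Taking the inner product with $\phi[e,\delta_0]$, we obtain
$$2\beta(fg,e)=\beta(fe,g)+\beta(ge,f).$$
Since $e,f,g$ may be permuted, each of these three values of $\beta$ is the mean of the other two. They are therefore equal, and the symmetry of $\beta$ gives
$$\beta(fg,e)=\beta(f,ge).$$
For $f=\delta_a-\delta_0$, $g=\delta_b-\delta_0$ and $e=\delta_c-\delta_0$, this is (6).

The same identity gives $\beta(fg,fg)=\beta(f,fg^2)=\beta(f^2,g^2)$. Hence $\phi[f,g]=0$ by (8). Since $\phi(0,0)=0$, this proves (7). ■

For homogeneous $F$, the cocycle equation (6) is the fundamental equation of information of degree $q$ (Aczél and Daróczy, 1975).

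### 3.2 Characterization

**Proposition 4** *Let $n\ge2$ and $q>0$, and let $\Psi\ne0$ be an entropy on $n$ letters. Then $\tilde k_{q,\Psi}$ is pd if and only if $q\le2$ and $\Psi=cS_q$ for some $c>0$.*

**Proof** Assume that the kernel is pd, and apply Proposition 3 to the first two letters. The vectors $\phi(a,0)$ and $\phi(0,b)$ are orthogonal by (2). Taking squared norms in (7) therefore gives
$$F(a+b,a+b)+2F(a,b)-F(2a,2b)=F(a,a)+F(b,b).$$
By homogeneity,
$$(2^q-2)F(a,b)=F(1,1)\big[(a+b)^q-a^q-b^q\big].$$
For $q\ne1$, it follows that $\Psi$ agrees on two letters with some $cS_q$. For $q=1$, this follows from (6), whose continuous symmetric solutions that are homogeneous of degree one are the multiples of $\kappa_1$ (Tverberg, 1958). The case $q=1$ is also proved independently in Section 4.

Let $D=\Psi-cS_q$. By (4) and (7), for every $\nu$,
$$\tilde k_{q,D}((a,b),\nu)=\tilde k_{q,D}(ae_1,\nu)+\tilde k_{q,D}(be_2,\nu).$$
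Since $D$ vanishes on two letters, this reads
$$F_D(ae_1+be_2+\nu)=F_D(ae_1+\nu)+F_D(be_2+\nu)-F_D(\nu).\tag{9}$$
Take $\nu$ supported on the remaining letters. Symmetry and induction on the size of the support give $F_D=0$. The other assertions follow from Section 2.2. ■

**Remark 5** *For $q\ne1$, the proof does not use continuity. It remains valid at $q=0$, where the two kernels coincide and $S_0(p)$ is the support size minus one. There it characterizes the Boolean kernel.*

## 4. The Normalized Kernel for $q\le1$ and $q\ge2$

Normalization destroys relation (7), so the preceding argument no longer applies. In this section we continue the feature map to complex distributions and the kernel to complex weights, and find a null vector there.

**Proposition 6** *Let $n\ge2$, let $0<q\le1$ or $q\ge2$, and let $\Psi\ne0$ be an entropy on $n$ letters. Then $k_{q,\Psi}$ is pd if and only if $q\le2$ and $\Psi=cS_q$ for some $c>0$.*

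The proof occupies Sections 4.1–4.5. Throughout, $k_{q,\Psi}$ is assumed pd with feature map $\Phi$, and $\phi_\omega(x)=\Phi(\omega x,\omega(1-x))$. With $t=\omega_1/(\omega_1+\omega_2)$, we have
$$\langle\phi_{\omega_1}(x),\phi_{\omega_2}(y)\rangle=K_t(x,y):=h(t)+t^qh(x)+(1-t)^qh(y)-h(tx+(1-t)y).\tag{10}$$
We complexify the feature space and extend $\langle\cdot,\cdot\rangle$ bilinearly, so that $\|\xi\|^2=\langle\xi,\bar\xi\rangle$. Let $\Sigma$ be the strip $0<\operatorname{Re}z<1$. Complex powers and logarithms take their principal values.

### 4.1 Complex Distributions and Complex Weights

**Lemma 7** *There is a finite symmetric positive measure $\rho$ on $\mathbb R$ such that $h$ extends holomorphically to $\Sigma$ by*
$$h(z)=h(\tfrac12)-\int\frac{\cosh(v(z-\frac12))-1}{v^2}\,\rho(dv).\tag{11}$$
*Each $\phi_\omega$ extends holomorphically to $\Sigma$, and (10) holds for $x,y\in\Sigma\cup\{0,1\}$. Moreover,*
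$$\|\phi_\omega(z)\|^2=h(\tfrac12)+2^{1-q}\operatorname{Re}h(z)-h(\operatorname{Re}z).\tag{12}$$

**Proof** Test (10) at $t=1/2$ with coefficients summing to zero. This shows that $h((x+y)/2)$ is a negative definite kernel. By Schoenberg's theorem (Berg et al., 1984), $\exp(-h((x+y)/2))$ is pd, so $h$ is smooth on $(0,1)$ by (F1). Difference quotients in $x$ and $y$ now show that $-h''((x+y)/2)$ is pd. By (F1) again,
$$-h''(x)=\int e^{v(x-1/2)}\rho(dv).$$
The measure $\rho$ is symmetric because $h(x)=h(1-x)$. Two integrations give (11), with the integrand defined by continuity at $v=0$.

Let $f_z(v)=(e^{v(2z-1)/4}-1)/v$. The map $z\mapsto f_z$ is holomorphic from $\Sigma$ to $L^2(\rho)$. By the identity theorem, its values lie in the closed span of $\{f_x:0<x<1\}$. For $x,y\in(0,1)$, equations (10) and (11) give
$$\langle\phi_\omega(x)-\phi_\omega(\tfrac12),\ \phi_\omega(y)-\phi_\omega(\tfrac12)\rangle=\int f_xf_y\,d\rho.$$
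Thus $f_x\mapsto\phi_\omega(x)-\phi_\omega(\frac12)$ extends to a linear isometry $U$ on that span. Define $\phi_\omega(z)=\phi_\omega(\frac12)+Uf_z$. The identity theorem extends (10) and gives $\phi_\omega(\bar z)=\overline{\phi_\omega(z)}$. Finally, the right side of (12) is $K_{1/2}(z,\bar z)$. ■

**Lemma 8** *Let $\xi_1(\omega),\dots,\xi_m(\omega)$, for $\omega>0$, be real vectors satisfying*
$$\langle\xi_j(\omega_1),\xi_l(\omega_2)\rangle=R_{jl}\big(\omega_1/(\omega_1+\omega_2)\big),$$
*where each $R_{jl}$ is holomorphic on $\Sigma$. Then the matrix $[R_{jl}(\frac12+iY)]$ is Hermitian positive semidefinite for every real $Y$.*

**Proof** Let $t(s)=1/(1+e^{-s})$. For complex $c_j$, put $r(s)=\sum_{j,l}c_j\bar c_lR_{jl}(t(s))$. Then $r(s_1-s_2)$ is the Hermitian inner product of $\sum_jc_j\xi_j(e^{s_1})$ and $\sum_jc_j\xi_j(e^{s_2})$. By Bochner's theorem, $r$ is the Fourier transform of a finite positive measure.

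For $|\theta|<\pi$, we have $t(i\theta)=\frac12+\frac i2\tan\frac\theta2\in\Sigma$. Hence $r$ is holomorphic along $i(-\pi,\pi)$, and (F2) gives $r(i\theta)\ge0$. ■

### 4.2 The Case $q\ge2$

We have $|\cosh(vw)-1|\le\frac12v^2|w|^2\cosh(v\operatorname{Re}w)$. Dominated convergence in (11) therefore gives, for $0<x<1$,
$$h(x+iY)/Y^2\to\rho(\{0\})/2\qquad\text{as }|Y|\to\infty.$$
For $x,y\in[0,1]$, the function $t\mapsto K_t(x,y)$ is holomorphic on $\Sigma$. Apply Lemma 8 to finitely many vectors $\phi_\omega(x_j)$, divide by $Y^q$, and let $Y\to+\infty$. It follows that
$$L(x,y)=\gamma\big(1-(x-y)^2\big)+e^{i\pi q/2}h(x)+e^{-i\pi q/2}h(y)$$
is pd on $[0,1]$. Here $\gamma=\rho(\{0\})/2$ if $q=2$, and $\gamma=0$ if $q>2$.

If $q>2$, then $L(0,0)=0$. Hence $L(x,0)=0$ for all $x$, so $h=0$.

If $q=2$, each term in the expansion of $L$ is affine in at least one variable. The combination $\delta_x-(1-x)\delta_0-x\delta_1$ is therefore a null vector of $L$. So $L(x,0)=\gamma-\gamma x^2-h(x)$ is affine in $x$, which gives $h(x)=\gamma x(1-x)$.

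In both cases, $D=\Psi-\frac\gamma2S_q$ vanishes on two letters. By (4), $K_t(x,y)$ is affine in each variable, so $\phi_\omega(x)$ is affine in $x$. Consequently, $k_{q,D}((\omega x,\omega(1-x)),\nu)$ is affine in $x$ for each $\nu\ne0$. By (2), so is $F_D(\nu+(\omega x,\omega(1-x)))$. Thus $F_D(ae_1+be_2+\nu)$ is a convex combination of $F_D((a+b)e_1+\nu)$ and $F_D((a+b)e_2+\nu)$. Induction on the size of the support gives $D=0$.

### 4.3 Growth and Cauchy Averages

In Sections 4.3–4.5, we assume $0<q\le1$. The exponent in the weights determines how fast $h$ grows in the imaginary direction.

**Lemma 9** *For some $\gamma\ge0$, uniformly for $x$ in compact subsets of $(0,1)$,*
$$h(x+iY)=\gamma|Y|^q+O(1+|Y|^{q/2}).$$

**Proof** If $h(\frac12)=0$, then $\phi_\omega(0)=0$, so $h(t)=K_t(0,0)=0$. Assume $h(\frac12)>0$ and put $\eta(Y)=h(\frac12+iY)$. By (11), $\eta$ is real and even, and $\eta\ge h(\frac12)$. By (12), $\|\phi_\omega(\frac12+iY)\|^2=2^{1-q}\eta(Y)$, while the features of real points are bounded. The Cauchy-Schwarz inequality in (10) gives
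$$\Big|h\big(t(\tfrac12+iY)+(1-t)y\big)-t^q\eta(Y)\Big|\le C\sqrt{\eta(Y)}\tag{13}$$
for all $0<t<1$ and $0\le y\le1$.

Take $y=\frac12$ and $\frac12\le t<1$. Then $|\sqrt{\eta(tY)}-t^{q/2}\sqrt{\eta(Y)}|\le C'$. Hence $a(Y)=Y^{-q/2}\sqrt{\eta(Y)}$ satisfies
$$|a(Y')-a(Y)|\le C'Y^{-q/2}\qquad(0<Y\le Y'\le2Y).$$
Summing over dyadic intervals shows that $a(Y)$ has a limit $\sqrt\gamma$, and that $\sqrt{\eta(Y)}=\sqrt\gamma\,|Y|^{q/2}+O(1)$. This proves the claim for $x=\frac12$.

For $x<\frac12$, use (13) with $y=0$ and $t=2x$, replacing $Y$ by $Y/t$. For $x>\frac12$, use $h(z)=h(1-z)$. ■

Consider a holomorphic function on an open vertical strip or half-plane. We call it *sublinear* if there is $\sigma<1$ such that, for each $\delta>0$, it is $O((1+|z|)^\sigma)$ at distance at least $\delta$ from the boundary. Define
$$Pg=\frac1{2\pi}\int_{\mathbb R}\frac{g(\frac12+iY)}{\frac14+Y^2}\,dY,\qquad\Lambda g=g(0)+g(1)-Pg.$$
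Thus $P$ is an average with respect to a Cauchy distribution, and $\Lambda1=1$.

**Lemma 10** *(i) If $g$ is sublinear on $\operatorname{Re}z>0$, then $Pg=g(1)$. If $g$ is sublinear on $\operatorname{Re}z<1$, then $Pg=g(0)$.*

*(ii) Let $f$ be sublinear on $0<\operatorname{Re}z<\ell$ and continuous on the real segment $[0,\ell]$. Then $f=f_++f_-$, where $f_+$ is sublinear on $\operatorname{Re}z>0$ and $f_-$ is sublinear on $\operatorname{Re}z<\ell$. In any such splitting, both terms extend continuously to $[0,\ell]$, and*
$$\Lambda\big[z\mapsto f(a+(a'-a)z)\big]=f_+(a)+f_-(a')\qquad(0\le a<a'\le\ell).\tag{14}$$

These are versions of Poisson's formula and of the additive Wiener-Hopf splitting (Noble, 1958). Appendix A gives a proof.

By (4), the function $z\mapsto k_{q,S_q}((\omega z,\omega(1-z)),\nu)$ is a constant multiple of
$$\kappa_q(\omega z,\nu_1)+\kappa_q(\omega(1-z),\nu_2).$$
This is a splitting as in Lemma 10, since $\kappa_q(z,y)$ is $O(1+|z|^q)$ for $q<1$ and $O(\ln(2+|z|))$ for $q=1$. As $\kappa_q(0,y)=0$, we obtain
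$$\Lambda\big[z\mapsto k_{q,S_q}((\omega z,\omega(1-z)),\nu)\big]=0.\tag{15}$$

### 4.4 The Case $q\le1$: Two Letters

Let $\zeta(\omega)=\Lambda\phi_\omega$. The integral converges in norm by (12) and Lemma 9, and the vector is real. We show that $\zeta(\omega)=0$.

Put $h_0=h$ if $q<1$. If $q=1$, put $h_0(z)=h(z)-\frac\gamma\pi S_1(z,1-z)$. On $\Sigma$,
$$S_1(z,1-z)=\pi|\operatorname{Im}z|+O(\ln(2+|z|)),$$
so Lemma 9 shows that $h_0$ is sublinear in both cases. Symmetrizing its splitting, we can write
$$h_0(z)=B(z)+B(1-z),$$
with $B$ sublinear on $\operatorname{Re}z>0$ and $B(0)+B(1)=0$.

Apply $\Lambda$ to (10) in the variable $x$, for $y\in[0,1]$. By (15), we may replace $h$ by $h_0$. Formula (14) then gives
$$\begin{aligned}\langle\zeta(\omega_1),\phi_{\omega_2}(y)\rangle=A_t(y):={}&h_0(t)+2t^qB(0)+(1-t)^qh_0(y)\\&-B((1-t)y)-B((1-t)(1-y)).\end{aligned}\tag{16}$$
Both sides are holomorphic in $y\in\Sigma$, so we may also apply $\Lambda$ in $y$:
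$$\langle\zeta(\omega_1),\zeta(\omega_2)\rangle=R(t):=h_0(t)+2B(0)\big(t^q+(1-t)^q-1\big).\tag{17}$$

*Suppose $q<1$.* By Lemma 8, $R\ge0$ on the line $\operatorname{Re}t=\frac12$. The function $t^q$ is sublinear, so Lemma 10(i) gives
$$PR=2B(1)+2B(0)(1+1-1)=0.$$
Hence $R$ vanishes on that line, and therefore on $\Sigma$. By (17), $\zeta(\omega)=0$ and $h(t)$ is a multiple of $S_q(t,1-t)$.

*Suppose $q=1$.* Now $R=h_0$ and $K_t(y,y)=h(t)$. Fix $y\in(0,1)$. The function $t\mapsto A_t(y)$ is holomorphic on $\Sigma$, so Lemma 8 applies to the pair $\zeta(\omega),\phi_\omega(y)$. At $t=\frac12+iY$, as $Y\to\infty$, it gives
$$|A_t(y)|^2\le h_0(t)\,h(t)=o(Y^2).$$
On the other hand, (16) gives
$$A_t(y)=iY\big(2B(0)-h_0(y)\big)+o(Y).$$
Thus $h_0$ is constant on $(0,1)$. By continuity at $0$, it is zero. Again, $\zeta(\omega)=0$ and $h(t)$ is a multiple of $S_q(t,1-t)$.

### 4.5 The Case $q\le1$: More Letters

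Choose $c$ so that $D=\Psi-cS_q$ vanishes on two letters. Let $0<|\nu|<1$ and $\omega=1-|\nu|$. For $z\in[0,1]$,
$$F_D(\nu)-D\big(\nu+(\omega z,\omega(1-z))\big)=\langle\phi_\omega(z),\Phi(\nu)\rangle-c\,k_{q,S_q}\big((\omega z,\omega(1-z)),\nu\big).\tag{18}$$
The right side extends to a sublinear function on $\Sigma$, by (12) and Lemma 9. It is annihilated by $\Lambda$, by (15) and because $\zeta(\omega)=0$.

Fix $\nu'$ supported on the letters $3,\dots,n$, with mass $1-\ell\in(0,1)$. Define
$$f(u)=D(ue_1+(\ell-u)e_2+\nu').$$
Taking $\nu=\nu'$ in (18) shows that $f$ extends to a sublinear function on $0<\operatorname{Re}u<\ell$.

Next take $\nu=ae_1+be_2+\nu'$, with $a,b\ge0$ and $a+b<\ell$. Applying $\Lambda$ to (18) and using (14), we get
$$F_D(ae_1+be_2+\nu')=f_+(a)+f_-(\ell-b).$$
This implies (9) with $\nu'$ in place of $\nu$. Homogeneity removes the restrictions on the masses, and induction on the size of the support gives $D=0$. Together with Sections 2.2 and 4.2, this proves Proposition 6. ■

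### 4.6 The Jensen-Rényi and Jensen-Tsallis Divergences

Let $J^{t}_\Psi(p_1,p_2)$ be the ordinary weighted Jensen difference, that is, the bracket in (1) at $q=1$. By Proposition 6, the kernel $h(t_1)-J^t_\Psi$ is pd only for multiples of Shannon's entropy. For the two divergences mentioned in the introduction, changing the prior term or the normalization does not help.

**Corollary 11** *Let $\Psi$ be the Rényi entropy of order $r\in(0,1)$, or the Tsallis entropy of order $r\in(0,2]\setminus\{1\}$, on $n\ge2$ letters. No kernel of the form $a(\omega_1,\omega_2)-b(\omega_1,\omega_2)J^t_\Psi(p_1,p_2)$, with $b>0$, is pd.*

**Proof** Otherwise, at $\omega_1=\omega_2=1$, the kernel $C+\frac12h(x)+\frac12h(y)-h(\frac{x+y}2)$ would be pd for some constant $C$. The construction in Lemma 7 uses only equal weights and is unaffected by $C$. As in (13) with $t=y=\frac12$, it yields
$$\eta(Y/2)-\tfrac12\eta(Y)=O\big(\sqrt{\eta(Y)}\big).$$
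But $\eta(Y)$ is asymptotic to a positive multiple of $\ln Y$ in the Rényi case, and of $Y^r$ in the Tsallis case. Both contradict this estimate. ■

## 5. The Normalized Kernel for $1<q<2$

We now show that the conclusion of Proposition 6 fails for every index it omits, and we measure by how much.

### 5.1 Non-Tsallis Entropies

Let $G(x)=(1+x)\ln(1+x)-x\ln x$. The Bose-Einstein entropy, shifted to vanish on point masses, is
$$E(p)=\sum_jG(p_j)-G(1).$$

**Proposition 12** *For each $1<q<2$, there is $\varepsilon_q>0$ with the following property. For every $n\ge2$ and $0\le\varepsilon\le\varepsilon_q/n$, the normalized kernel of $\Psi=S_q+\varepsilon E$ is pd on $n$ letters.*

Appendix B contains the proof. For $\varepsilon>0$, the binary part of $\Psi$ behaves like $\varepsilon x\ln(1/x)$ near zero, whereas that of $S_q$ is $O(x)$. So $\Psi$ is not a multiple of $S_q$. By Proposition 4, its unnormalized kernel is not pd.

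### 5.2 The Size of the Deviation

**Proposition 13** *Let $1<q<2$, and let $\Psi$ be an entropy on $n$ letters for which $k_{q,\Psi}$ is pd. Put $c=\Psi(\frac12,\frac12)/S_q(\frac12,\frac12)$. If $p$ has at most $m$ nonzero entries, then*
$$|\Psi(p)-cS_q(p)|\le C_q\,c\,\frac{m^2}n,$$
*where $C_q$ depends only on $q$.*

This is proved in Appendix C. For fixed $m\ge2$, the order $1/n$ cannot be improved. Indeed, take $\varepsilon=\varepsilon_q/n$ in Proposition 12. Then $c=1+O(1/n)$, and
$$\Psi-cS_q=\frac{\varepsilon_q}n\left(E-\frac{E(\frac12,\frac12)}{S_q(\frac12,\frac12)}\,S_q\right).$$
On two letters, the function in parentheses is nonzero and independent of $n$.

**Corollary 14** *Let $q>0$. Suppose that $\Psi$ is defined on all finite distributions, is unchanged by appending zeros, and restricts to an entropy on $n$ letters for each $n\geq2$. If $k_{q,\Psi}$ is pd for every $n$, then $\Psi$ is a multiple of $S_q$.*

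**Proof** For $1<q<2$, fix $p$ and let $n\to\infty$ in Proposition 13. Otherwise, use Proposition 6. ■

## 6. Conclusions

Many entropies give kernels between distributions of equal weight. In the weighted construction of Martins et al. (2009), almost none do. Among continuous symmetric entropies that vanish on point masses, the unnormalized kernel admits only multiples of $S_q$, on any alphabet with at least two letters. On a fixed finite alphabet, the normalized kernel has the same property exactly when $q\notin(1,2)$. In these cases, positive definiteness can replace the generalized additivity axiom of Suyari (2004).

For $1<q<2$, we have exhibited other admissible entropies and found the order in $n$ of their largest deviation on distributions of bounded support size. We have not described all of them, and we do not claim that the factor $m^2$ in Proposition 13 is optimal. Both questions are left for future work.

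## Appendix A. Proof of Lemma 10

**Proof** (i) With the line oriented upwards,
$$Pg=\frac1{2\pi i}\int_{\operatorname{Re}z=1/2}\frac{g(z)}{z(1-z)}\,dz.$$
Sublinearity lets us close the contour to the right or to the left, which gives $g(1)$ or $g(0)$, respectively.

(ii) Let $z_0=\ell/2$ and
$$I_x(z)=\frac1{2\pi i}\int_{\operatorname{Re}w=x}f(w)\,\frac{z-z_0}{(w-z)(w-z_0)}\,dw.$$
Set $f_+(z)=f(z_0)-I_\delta(z)$ and $f_-(z)=I_{\ell-\delta}(z)$. Here $\delta>0$ is small enough that $z$ and $z_0$ lie to the right of the line in the first case, and to its left in the second. By Cauchy's theorem, the values do not depend on $\delta$, and $f_++f_-=f$ on the strip.

Suppose that $f(w)=O((1+|w|)^\sigma)$ on the line of integration, with $0<\sigma<1$, and that $z$ stays at distance at least $\delta$ from it. Divide the integral at $|w|=|z|/2$ and $|w|=2|z|$. For large $|z|$, the two outer parts are $O(|z|^\sigma)$ and the middle part is $O(|z|^\sigma\ln|z|)$. Hence $f_+$ and $f_-$ are sublinear.

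In any such splitting, $f_+=f-f_-$ has a limit at $0$ along the real segment, and likewise $f_-$ at $\ell$. By (i),
$$P\big[z\mapsto f(a+(a'-a)z)\big]=f_+(a')+f_-(a).$$
Subtracting this from $f(a)+f(a')$ gives (14). ■

## Appendix B. Proof of Proposition 12

**Proof** We split $k_{q,E}$ into pd terms and a cross term. Completing a square absorbs the cross term at a cost of order $n\varepsilon^2$, which a pd term of order $\varepsilon$ covers. Write $\omega=\omega_1+\omega_2$. All constants depend only on $q$.

*Step 1: decomposition.* Since $G(x/\omega)=\kappa_1(x,\omega)/\omega$, formula (5) gives
$$G(x/\omega)=\int_0^\infty(1-e^{-vx})\,\frac{1-e^{-v\omega}}{\omega}\,\frac{dv}{v^2}=\iint_{0<u<v}(1-e^{-vx})\,e^{-u\omega}\,\frac{du\,dv}{v^2}.\tag{19}$$
Therefore
$$G\Big(\frac{x_1}\omega\Big)+G\Big(\frac{x_2}\omega\Big)-G\Big(\frac{x_1+x_2}\omega\Big)=\iint_{0<u<v}\ \prod_{i=1}^2(1-e^{-vx_i})e^{-u\omega_i}\,\frac{du\,dv}{v^2}\tag{20}$$
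is a pd kernel in the pairs $(x_i,\omega_i)$. Define
$$Q(\omega_1,\omega_2)=1-t_1^q-t_2^q,\qquad\chi(x,\omega_1;\omega_2)=t_1^qG(x/\omega_1)-G(x/\omega).$$
Substituting $E$ into (1), we find
$$k_{q,E}=k_++G(1)\,Q+\sum_{j=1}^n\big[\chi(\mu_{1j},\omega_1;\omega_2)+\chi(\mu_{2j},\omega_2;\omega_1)\big].\tag{21}$$
Here $k_+$ is pd, being the sum of (20) evaluated at $x_i=\omega_i$ and at $x_i=\mu_{ij}$, for $j=1,\dots,n$.

*Step 2: the cross term as an inner product.* Let $M(u)={}_1F_1(q;1;-u)$ be Kummer's function. It is smooth, with $M(0)=1$ and $M(u)=O(u^{-q})$ at infinity. Its Laplace and Mellin transforms are
$$\int_0^\infty e^{-u\omega_1}M(u\omega_2)\,du=\frac{t_1^q}{\omega_1},\qquad\int_0^\infty M(u)u^{s-1}\,du=\Gamma(s)g(s)\quad(0<\operatorname{Re}s<1),$$
where
$$g(s)=\frac{\Gamma(q-s)}{\Gamma(q)\Gamma(1-s)}$$
(Olver et al., 2010, Sections 13.7 and 13.10). Put
$$W_y(u)=\begin{cases}M(u)-M((1-y)u),&0<y<1,\\M(u)-e^{-u},&y\geq1.\end{cases}$$
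The Laplace transform of $M$ gives
$$\int_0^\infty e^{-u\omega_1}W_{v/u}(u\omega_2)\,du=t_1^q\,\frac{1-e^{-v\omega_1}}{\omega_1}-\frac{1-e^{-v\omega}}\omega.\tag{22}$$

Let $c_q=q/(\Gamma(q)\Gamma(2-q))$. For $x\ge0$ and $w>0$, define functions of $(u,v)\in(0,\infty)^2$ by
$$\alpha_{x,w}=c_q^{1/2}(1-e^{-vx})\,e^{-uw}\,u^{(q-1)/2}v^{-(1+q)/2},$$
$$\xi_w=c_q^{-1/2}\,W_{v/u}(uw)\,u^{(1-q)/2}v^{(q-3)/2}.$$
By (3)–(5), with inner products in $L^2(du\,dv)$,
$$k_{q,S_q}=\sum_j\langle\alpha_{\mu_{1j},\omega_1},\alpha_{\mu_{2j},\omega_2}\rangle.$$
Step 3 shows that $\xi_w\in L^2$. Then (19), (22) and Fubini's theorem give $\chi(x,\omega_1;\omega_2)=\langle\alpha_{x,\omega_1},\xi_{\omega_2}\rangle$. Writing $N(\omega_1,\omega_2)=\langle\xi_{\omega_1},\xi_{\omega_2}\rangle$, we obtain from (21)
$$k_{q,\Psi}=\sum_{j=1}^n\big\langle\alpha_{\mu_{1j},\omega_1}+\varepsilon\xi_{\omega_1},\ \alpha_{\mu_{2j},\omega_2}+\varepsilon\xi_{\omega_2}\big\rangle+\varepsilon k_++\varepsilon\big(G(1)Q-n\varepsilon N\big).\tag{23}$$
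It remains to show that $CQ-N$ is pd for some constant $C>0$.

*Step 3: the spectral density of $N$.* Each $W_y(u)$ is $O(u)$ at zero and $O(u^{-q})$ at infinity. Its Mellin transform is thus holomorphic for $|\operatorname{Re}s|<1$. By continuation, it equals
$$\Gamma(s)g(s)\big(1-(1-y)^{-s}\big)\quad\text{for }y<1,\qquad\Gamma(s)\big(g(s)-1\big)\quad\text{for }y\geq1.$$
The substitution $v=yu$ and Parseval's identity give
$$N(\omega_1,\omega_2)=\frac1{c_q}\int_0^\infty y^{q-3}\int_0^\infty W_y(u\omega_1)W_y(u\omega_2)\,\frac{du}u\,dy=\frac1{2\pi}\int\hat N(\lambda)\Big(\frac{\omega_1}{\omega_2}\Big)^{i\lambda}d\lambda,$$
where
$$\hat N(\lambda)=\frac{|\Gamma(i\lambda)|^2}{c_q}\left[|g(i\lambda)|^2\int_0^1|1-(1-y)^{-i\lambda}|^2\,y^{q-3}\,dy+\frac{|g(i\lambda)-1|^2}{2-q}\right].$$

We have $g(0)=1$, and Stirling's formula gives $|g(i\lambda)|\asymp(1+|\lambda|)^{q-1}$. Also,
$$|1-(1-y)^{-i\lambda}|\le\min\{2,\ |\lambda\ln(1-y)|\}.$$
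So the integral over $(0,1)$ is $O(\lambda^2)$ for $|\lambda|\le1$. For $|\lambda|\ge1$, splitting it at $y=1/(2|\lambda|)$ shows that it is $O(|\lambda|^{2-q})$. Since $2q-2\le q$, we conclude that
$$\hat N(\lambda)\le C_1|\Gamma(i\lambda)|^2\min\{\lambda^2,|\lambda|^q\}.\tag{24}$$
This bound is integrable, because $|\Gamma(i\lambda)|^2=\pi/(\lambda\sinh\pi\lambda)$. For $\omega_1=\omega_2$, the computation is justified by Tonelli's theorem and proves that $\xi_w\in L^2$. For general $\omega_1,\omega_2$, it is then justified by Fubini's theorem.

*Step 4: the spectral density of $Q$.* Write $Q=(t_1-t_1^q)+(t_2-t_2^q)$. By the beta integral and analytic continuation, the Mellin transform of $t_1-t_1^q$ in the variable $\omega_2/\omega_1$ is
$$\Gamma(s)\Gamma(1-s)\big(1-g(s)\big),\qquad|\operatorname{Re}s|<1.$$
On $s=i\lambda$, the second summand of $Q$ contributes the complex conjugate, and $\Gamma(s)\Gamma(1-s)=-i\lambda|\Gamma(i\lambda)|^2$. By Fourier inversion, $Q$ has a representation like that of $N$, with the even density
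$$\hat Q(\lambda)=-2\lambda\,|\Gamma(i\lambda)|^2\operatorname{Im}g(i\lambda).$$

For $\lambda>0$, we have $g(i\lambda)=|g(i\lambda)|e^{-i\theta}$, where
$$\theta=\int_1^q\operatorname{Im}\frac{\Gamma'}\Gamma(x+i\lambda)\,dx=\int_1^q\sum_{j\ge0}\frac\lambda{(x+j)^2+\lambda^2}\,dx.$$
For $1\le x\le2$, comparison with integrals places the sum between $\arctan(\lambda/2)$ and $\pi/2$. Hence
$$(q-1)\arctan(\lambda/2)\le\theta\le\pi/2.$$
It follows that, for some $C_2>0$ and all $\lambda>0$,
$$\hat Q(\lambda)=2\lambda\,|\Gamma(i\lambda)|^2|g(i\lambda)|\sin\theta\ge C_2|\Gamma(i\lambda)|^2\min\{\lambda^2,\lambda^q\}.$$
Together with (24), this shows that $(C_1/C_2)Q-N$ has a nonnegative spectral density and is pd. By (23), we may take $\varepsilon_q=G(1)C_2/C_1$. ■

## Appendix C. Proof of Proposition 13

Step 1 below is a form of the known stability of the fundamental equation of information for $q\ne1$ (Maksa, 2008; Gselmann and Maksa, 2013). Step 2 uses the standard device of averaging over exchangeable copies; compare the replica argument of Robertson (2026).

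**Proof** Write $k=k_{q,\Psi}$. If $h(\frac12)=0$, every point mass has zero feature vector. Then $h=0$ and $F(\nu+\omega e_j)=F(\nu)$, so $\Psi=0$. Otherwise, scale $\Psi$ so that $h(\frac12)=1$, and let $D=\Psi-cS_q$. Below, $C$ denotes constants depending only on $q$.

The inequality $k(p,p)+k(p',p')\ge2k(p,p')$ says that $\Psi$ is midpoint concave. Being continuous and zero at the vertices, $\Psi$ is nonnegative. Thus, for $\mu=\omega p$,
$$0\le k(\mu,\mu)=1-(1-2^{1-q})\Psi(p)\le1,$$
and hence $|D|\le C$.

Let $D_m$ be the maximum of $|D|$ over distributions on at most $m$ letters. For $m<n$, let $s_m$ be the supremum of $|k(\mu,\omega e_j)|$ over $\omega>0$ and nonzero $\mu$ supported on at most $m$ letters other than $j$. By (4), $k$ agrees with $k_{q,D}$ on pairs of measures with disjoint supports.

*Step 1: $D_m\le Cms_m$ for $2\le m<n$.* Let $d(x,y,z)$ be the left side minus the right side of (6), for the function $F_D$ at the triple $(x,y,z)$. Then
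$$d(x,y,z)=\tilde k_{q,D}(xe_1+ye_2,\,ze_3)-\tilde k_{q,D}(ye_2+ze_3,\,xe_1).$$
So $|d(x,y,z)|\le2s_2$ when $x+y+z\le1$. Since $F_D(a,a)=0$, direct expansion gives
$$d(a+b,a,b)-d(2a,b,b)+d(a,a,b)=(2^q-2)F_D(a,b).$$
Taking $a+b=\frac12$ shows that $D_2\le Cs_2$.

For $m\ge3$, separate one letter from a distribution and use (1). This gives $D_m\le D_{m-1}+D_2+s_m$, and the claim follows by induction.

*Step 2: a bound on $s_m$ for $2\le m\le n/4$.* Fix $\mu$, $j$ and $\omega$ as in the definition of $s_m$. Place $J=\lfloor n/(2m)\rfloor\ge n/(4m)$ copies of $\mu$ on disjoint subsets of the first $\lfloor n/2\rfloor$ letters. Let $U$ be the average of their feature vectors. Let $V$ be the average of the feature vectors of $\omega e_l$, as $l$ ranges over the last $\lceil n/2\rceil$ letters.

By symmetry, $\langle U,V\rangle=k(\mu,\omega e_j)$. The vectors averaged in $V$ are orthonormal, so $\|V\|^2\le2/n$. Two distinct copies of $\mu$ have kernel value at most $2D_{2m}$ in absolute value, so $\|U\|^2\le1/J+2D_{2m}$. Therefore
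$$s_m^2\le\frac2n\left(\frac{4m}n+2D_{2m}\right).$$

*Step 3: combining the bounds.* Put $u_m=nD_m/m^2$ for $2\le m\le n$. For $m\le n/4$, Steps 1 and 2 give
$$u_m^2\le C(1+u_{2m}).$$
For $m>n/4$, the bound $|D|\le C$ gives $u_m\le C$. Thus $u=\max_mu_m$ satisfies either $u\le C$ or $u^2\le C(1+u)$. In both cases, $u$ is bounded by a constant depending only on $q$. Undoing the scaling completes the proof. ■
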